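# Finding All Redundant Equations of Fixed Degree for Totally Unimodular Systems and Perfect Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite relaxation of a constrained (0,1)-quadratic program depends on which redundant equations are added before dualizing. We show how to find all of them when the feasible set $F$ consists of the integer points of a totally unimodular system, or of the perfect matchings of a graph. For each fixed $d$, a randomized polynomial-time algorithm finds points of $F$ such that, with high probability, every polynomial of degree at most $d$ that vanishes at these points vanishes on $F$. The coefficients may lie in any abelian group. We give four applications, all in randomized polynomial time. For these feasible sets, we compute the best Lagrangian bound obtainable from quadratic equations in (0,1) variables, to any prescribed accuracy, and we solve the linearization problem. We recognize Pfaffian graphs, bipartite or not. We decide feasibility of strictly $\Delta$-modular integer programs for every fixed prime power $\Delta$.

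**Key words:** Quadratic boolean programming, Lagrangian duality, semidefinite programming, total unimodularity, linearization, Pfaffian orientations, bounded subdeterminants.

## 1. Introduction

### 1.1. The Best Lagrangian Bound

Let $F\subseteq\{0,1\}^n$ be nonempty, let $q$ be quadratic, and consider

$$(P)\qquad \mu^*:=\max\{q(x):x\in F\}.$$

Poljak, Rendl and Wolkowicz [19] derive semidefinite relaxations of (P) by describing $F$ with quadratic equations and taking the Lagrangian dual. Redundant equations can lower the resulting bound. The lowest value available in this way is

$$B^*:=\inf_{g\in I_2(F)}\ \sup_{x\in\mathbb R^n}\ (q+g)(x),\tag{1.1}$$

where $I_d(F)$ is the space of real polynomials of degree at most $d$ that vanish on $F$.

For the full cube, they prove that their relaxation is optimal among quadratic majorants with zero trace. In $\pm1$ variables, that trace is the mean excess of the majorant over $q$. For general $F$, the majorants with mean excess zero on $F$ are exactly the functions $q+g$ in (1.1). So $B^*$ is the bound with the corresponding optimality property under constraints. However, the equations $x_i^2=x_i$ and $\|Ax-b\|^2=0$ need not attain it.

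EXAMPLE 1.1. Let $F=\{x\in\{0,1\}^4:\sum x_i=1\}$ and $q=x_1x_2$, so that $B^*=0$. Take orthonormal vectors $u_0,w$ and put

$$u_1=u_2=(u_0+\sqrt3\,w)/4,\qquad u_3=u_4=(u_0-\sqrt3\,w)/4.$$

Then $\|u_i\|^2=u_i^tu_0$ and $\sum_{i=1}^4u_i=u_0$. The Gram matrix is therefore feasible for the relaxation given by the equations above, and its objective value is $1/4$.

Here the missing equation is easy to guess. For arbitrary linear constraints, even deciding whether $x_1\in I_2(F)$ is coNP-hard. We show that the missing equations can all be computed for two central families of constraints.

For $x\in\mathbb Z^n$ put

$$\varphi_d(x):=\Big(\prod_i\binom{x_i}{\alpha_i}\Big)_{\alpha\in\mathbb Z_{\ge0}^n,\ |\alpha|\le d}.$$

On (0,1)-vectors, the entries that are not identically zero are the multilinear monomials. A *polynomial of degree at most $d$ over an abelian group $\Gamma$* is a combination of the entries of $\varphi_d$ with coefficients in $\Gamma$. Over $\mathbb Z$, these are exactly the integer-valued polynomials of degree at most $d$.

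A subset $X\subseteq F$ is a *degree-$d$ test set* if, for every $\Gamma$, each such polynomial that vanishes on $X$ vanishes on $F$.

THEOREM 1. *Fix $d\ge1$. There is a randomized algorithm whose input is a rational $\delta\in(0,1)$ together with either*

*(a) a totally unimodular matrix $A$ and an integer vector $b$, in which case $F=\{x\in\mathbb Z^n:Ax\le b\}$; or*

*(b) a simple graph, in which case $F$ is the set of incidence vectors of its perfect matchings.*

*It runs in time polynomial in the input length and $\log(1/\delta)$. It returns a subset of $F$ that is a degree-$d$ test set with probability at least $1-\delta$.*

Case (a) allows equations and bounds on the variables. In particular it covers the constraints of quadratic assignment and graph partitioning, with arbitrary forbidden assignments.

Below, "in randomized polynomial time" always means the time and error guarantee of Theorem 1.

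### 1.2. Historical Background

Redundant quadratic equations have mostly been found one problem at a time. The best known are the gangster constraints for the quadratic assignment problem (QAP) [26]. The standard lifted formulations often lack strictly feasible points; see [8] for recent results. Relaxations that use all valid equations are the theta bodies of [5]. Their computation leads to bounded-degree ideal membership, studied for Boolean constraint languages in [13].

The *linearization problem* asks whether $q$ agrees on $F$ with an affine function. Polynomial-time algorithms are known for QAP without forbidden assignments [10] and for paths in acyclic digraphs [9, 4]. We know of no earlier algorithm for general totally unimodular systems.

For $d=1$, Theorem 1(b) concerns the matching lattice, which Lovász [12] computed deterministically. For $d=2$, it includes the recognition of the Pfaffian graphs introduced by Kasteleyn [11]. The bipartite case is Pólya's permanent problem, solved by Robertson, Seymour and Thomas [20] and by McCuaig [14]. The general case has been a long-standing open problem [23]; it belongs to coNP by [25].

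Our matching algorithm rests on the isolation lemma [15]. Its closest precedents are the use of permanents modulo 4 to find even directed cycles [2] and the computation of hafnians modulo powers of two [7]. The Pfaffian application could also be assembled from [7, 15, 25], although we have not seen it recorded.

Congruence constraints on totally unimodular systems arise from integer programs with bounded subdeterminants. Optimization for $\Delta=2$ was solved in [1]. Randomized feasibility algorithms for strictly $\Delta$-modular programs were given for $\Delta=3$ in [17] and for $\Delta\le4$ in [16]. The latter is the best general result known to us.

We borrow three ideas from these papers: proximity through conformal decomposition, the hexagonal shape of the set of interface values, and repeated recursion on only the smaller side of Seymour's decomposition. Our main additional ingredient is a class of nonlinear functions that is preserved when one side of the decomposition is eliminated.

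### 1.3. Outline

Section 2 treats perfect matchings, circulations and tensions. Section 3 combines the last two cases to handle all totally unimodular systems. Section 4 gives the applications.

### 1.4. Preliminaries

Given $\psi:F\to\mathbb Z^N$, call $X\subseteq F$ a *test set for $\psi$* if $\psi(X)$ and $\psi(F)$ generate the same lattice. Equivalently, every group-valued combination of the entries of $\psi$ that vanishes on $X$ vanishes on $F$. For the converse implication, take as the group $\mathbb Z^N$ modulo the lattice generated by $\psi(X)$.

LEMMA 2. *A strictly increasing chain of nonzero lattices generated by (0,1)-vectors in $\mathbb Z^N$ has at most $N(1+N\log_2N)$ members.*

*Proof.* Such a lattice has index at most $N^N$ among the integer points of its span, since the index divides a nonzero minor of a (0,1)-matrix. A strict enlargement of the same rank at least halves the index. □

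Lattice membership can be decided in polynomial time [21]. So, if $\psi$ is (0,1)-valued, we can *prune* any list to size polynomial in $N$ by keeping a point only when it enlarges the lattice.

A *regular space* $L\subseteq\mathbb R^E$ is the row space of a totally unimodular matrix. Its matroid is the column matroid of that matrix. A vector $z$ *conforms* to $y$ if $z_ey_e>0$ whenever $z_e\ne0$. All boxes have integer or infinite bounds. We use three standard facts, due to Tutte and Camion; see [21, 24].

* **(R1)** A rational subspace is regular if and only if each of its integer vectors is a sum of $\{0,\pm1\}$-vectors of the subspace that conform to it.
* **(R2)** The standard-form matrix of a regular space, with respect to any basis of its matroid, is totally unimodular. Hence linear programming optimizes over its integer points in a box. Coordinate projections are regular, and their integer points lift to integer points.
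* **(R3)** The integer points of a regular space, reduced modulo 2, form the cocycle space of its matroid. Regular spaces with the same matroid differ by sign changes of coordinates, which can be found in polynomial time.

We use (R1) as follows. If $y,y'$ lie in a box and $y'-y$ is decomposed conformally, then $y$ plus any subsum lies in the box.

A *cell* of $L$ is a single coordinate or a triangle (a three-element circuit) of its matroid. The values on a cell are determined by at most two of its coordinates. A group-valued function is *$d$-local* if it is a sum of terms, each an arbitrary function of the values on at most $d$ cells.

A box is *small* if it lies in $[-d,d]^E$. On the integer points of a small box, the $d$-local functions are the combinations of polynomially many indicator functions. A test set for these indicators is a *local test set*. It can be pruned by Lemma 2. It is nonempty whenever the underlying set is, because constants are local.

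## 2. Three Special Cases

### 2.1. Perfect Matchings

This is the only step that uses randomness.

*Proof of Theorem 1(b).* Number the vertices, and let $m$ be the number of edges. For a perfect matching $M$, put $\psi(M)=(\mathbf 1[S\subseteq M])_{|S|\le d}$. We maintain a list $X$, initially empty, and the lattice $\Lambda$ generated by $\psi(X)$. Call $M$ *new* if $\psi(M)\notin\Lambda$.

We first test whether a spanning subgraph $H$ contains a new matching. Choose independent uniform weights $w_e\in\{1,\dots,2m\}$. For each edge set $S$ with $|S|\le d$, define

$$P_S(\tau):=\sum_{S\subseteq M\subseteq H}\operatorname{sgn}(M)\,\tau^{w(M)},$$

where $\operatorname{sgn}(M)$ is the sign of $M$ in the Pfaffian expansion.

This polynomial is zero unless $S$ is a matching of $H$. In that case, delete from $H$ every edge outside $S$ that meets an edge of $S$. Then $P_S$ is the Pfaffian of the skew-symmetric matrix with entries $\tau^{w_e}$ above the diagonal on the remaining edges. It can be computed in polynomial time by interpolation.

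The coefficient of $\tau^k$ in the vector $(P_S)_S$ is

$$v_k=\sum_{M\subseteq H,\ w(M)=k}\operatorname{sgn}(M)\,\psi(M).$$

If $H$ contains no new matching, then every $v_k$ lies in $\Lambda$.

Otherwise, apply the isolation lemma [15]: with these weights, any fixed nonempty family of edge sets has a unique lightest member with probability at least $1/2$. Apply it to the new matchings in $H$. If $M$ is the unique lightest one, then $v_{w(M)}\equiv\pm\psi(M)\pmod\Lambda$, so $v_{w(M)}\notin\Lambda$. Checking all the $v_k$ therefore gives a test with one-sided error.

If the whole graph contains a new matching, go through the edges and delete each one whose deletion leaves a new matching. What remains is itself a new matching, and we add it to $X$. We stop when no new matching is found.

By Lemma 2 there are polynomially many rounds. Repeating each test reduces the total error probability to $\delta$. □

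### 2.2. Circulations

PROPOSITION 3. *Let $L$ be the circulation space of a digraph. A local test set for the integer points of $L$ in a small box can be found in randomized polynomial time.*

*Proof.* Let the bounds be $l_e\le y_e\le u_e$. We may assume that they are feasible and, after subdividing, that there are no loops.

Give arc $e$ exactly $u_e-l_e\le2d$ tokens, each to be sent to one of its two ends. Let $y_e$ be $l_e$ plus the number of its tokens sent to the tail. Vertex $v$ then receives

$$\sum_{e\text{ out of }v}(y_e-l_e)+\sum_{e\text{ into }v}(u_e-y_e)$$

tokens. So $y$ is a circulation exactly when every $v$ receives

$$c_v:=\sum_{e\text{ into }v}u_e-\sum_{e\text{ out of }v}l_e$$

tokens. Create $c_v$ slots at $v$, and join each token to all slots at the ends of its arc. The perfect matchings of this bipartite graph map onto the feasible integer circulations.

A term of a $d$-local function depends on at most $2d$ arcs. It therefore depends on at most $4d^2$ bits of the form "this token goes to the tail". Each bit is a sum of matching variables, and any function of $4d^2$ bits is a multilinear polynomial in them. Hence local functions become polynomials of degree at most $4d^2$ on the matchings.

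Apply Theorem 1(b) with this degree and take the image of its output. □

### 2.3. Tensions

A *tension* in a digraph is a vector of the form $y_{uv}=p_v-p_u$.

PROPOSITION 4. *Let $L$ be the tension space of a digraph. A local test set for the integer points of $L$ in a small box can be found in deterministic polynomial time.*

*Proof.* Fix $p=0$ at one vertex of each component. The feasible integer potentials form a set $\mathcal P$ that is closed under coordinatewise minimum, and they satisfy $|p_v|\le d|V|$.

A term of a local function depends on the potentials of a set $U$ of at most $4d$ vertices. It is therefore a combination of the indicators $\mathbf 1[p_U\ge a]$ with integer $a$, $\|a\|_\infty\le d|V|$.

Whenever $\{p\in\mathcal P:p_U\ge a\}$ is nonempty, it has a least element $\pi$, which linear programming finds. On $\mathcal P$ we then have $\mathbf 1[p_U\ge a]=\mathbf 1[p\ge\pi]$. Let $X$ be the set of these polynomially many potentials $\pi$.

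Every local function has the form $q(p)=\sum_{\pi\in X}\mathbf 1[p\ge\pi]\,c_\pi$. If some coefficient is nonzero, choose $\pi$ minimal with $c_\pi\ne0$. Then $q(\pi)=c_\pi\neq0$. So $X$ is a test set. □

## 3. General Case

The algorithm for Theorem 1(a) has five steps.

RECIPE

1. Move a feasible point to the origin and represent the system by a regular space.
2. Decompose this space, adding coordinates at the interfaces between the pieces.
3. Restrict all coordinates, old and new, to $[-d,d]$.
4. Find local test sets for the pieces by Section 2.
5. Combine them along the interfaces, pruning after each combination.

### 3.1. Decomposition

An *interface* of a regular space is a set $K$ of coordinates of one of three kinds: empty; a single coordinate that is not identically zero; or a triangle whose coordinates sum to zero on the space.

A *state* is a vector $s\in\mathbb Z^K$, required to have sum zero if $|K|=3$. By (R2), every state is the restriction of an integer point of the space.

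Suppose that $L_1\subseteq\mathbb R^{E_1\cup K}$ and $L_2\subseteq\mathbb R^{E_2\cup K}$ both have interface $K$, where $E_1,E_2,K$ are disjoint. Define

$$L_1\boxtimes L_2:=\{y\in\mathbb R^{E_1\cup E_2\cup K}:y_{E_i\cup K}\in L_i\text{ for }i=1,2\}.$$

This space projects onto each $L_i$.

LEMMA 5. *If $L_1$ and $L_2$ are regular, then so is $L_1\boxtimes L_2$.*

*Proof.* Take an integer point with state $s$, and decompose its two sides by (R1). We claim that the nonzero restrictions of the summands to $K$ form the same multiset on both sides.

This is clear if $|K|\le1$. If $|K|=3$, then up to order and sign $s=(\alpha,\beta,-\alpha-\beta)$ with $\alpha,\beta\ge0$. The restrictions must be $\alpha$ copies of $(1,0,-1)$ and $\beta$ copies of $(0,1,-1)$.

Join the summands with equal nonzero restrictions in pairs, and extend the others by zero. This gives a conformal decomposition, so (R1) applies. □

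We use Seymour's theorem [22] in its algorithmic form [21, Chapters 19–20], [24]:

> A regular matroid with more than ten elements is graphic, cographic, or the 1-, 2- or 3-sum of two regular matroids, each with fewer elements. The graph or the sum can be found in polynomial time.

The summands have ground sets $E_1\cup K$ and $E_2\cup K$, where $K$ is respectively empty, a common non-loop, or a common triangle. The cycles of the sum are the symmetric differences of pairs of cycles, one from each summand, that agree on $K$.

LEMMA 6. *Let $L\subseteq\mathbb R^E$ be regular, with $|E|>10$. In polynomial time one can do one of the following:*

*(i) represent $L$ as a tension space or a circulation space;*

*(ii) find a partition $E=E_1\cup E_2$ and regular spaces $L_1,L_2$ as above, with $|E_i\cup K|<|E|$, such that $L$ is the projection of $L_1\boxtimes L_2$ to $E$.*

*Proof.* The graphic and cographic cases give (i), by (R3).

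In the remaining case, choose regular spaces $L_i$ for the summands, with signs that make $K$ an interface. The cocycles of the sum are the restrictions to $E$ of the pairs of cocycles that agree on $K$.

Such a pair lifts to integer points of $L_1$ and $L_2$ whose states differ by twice a state. After adding twice an integer point of $L_2$, the states agree. Thus the projection of $L_1\boxtimes L_2$ is a regular space with the same cocycles as $L$. By (R3), sign changes on $E$ make it equal to $L$. □

Apply Lemma 6 recursively. This gives a binary tree with a space $L_\nu$ at each node $\nu$. Each leaf is a tension space, a circulation space, or a space with at most ten coordinates.

The tree has at most $\max(0,|E|-10)$ internal nodes. This follows by induction, since both children have fewer coordinates than their parent, and together they have at most six more.

Define $\widehat L_\nu=L_\nu$ at a leaf. At a node with children $1,2$, define $\widehat L_\nu=\widehat L_1\boxtimes\widehat L_2$. Thus $\widehat L_\nu$ retains all interface coordinates created at or below $\nu$. It is regular by Lemma 5, and it projects onto $L_\nu$.

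### 3.2. Truncation and Feasible States

LEMMA 7. *Let $Y$ be the set of integer points of a regular space in a box that contains $0$. If a polynomial of degree at most $d$ vanishes at all $y\in Y$ with $\|y\|_\infty\le d$, then it vanishes on $Y$.*

*Proof.* Write $y=z_1+\dots+z_m$ by (R1), and use induction on $m$. If $m\le d$, then $\|y\|_\infty\le d$. Otherwise, since differences of order $d+1$ vanish,

$$\sum_{J\subseteq\{1,\dots,d+1\}}(-1)^{|J|}\,q\Big(y-\sum_{j\in J}z_j\Big)=0.$$

For $J\neq\emptyset$, the argument lies in $Y$ and has a shorter conformal decomposition. Hence $q(y)=0$. □

The next lemma is a form of the hexagon property of [17].

LEMMA 8. *Let $Y\ne\emptyset$ be the set of integer points of a regular space in a bounded box, and let $K$ be an interface. A state $s$ occurs in $Y$ if and only if*

$$\min_{y\in Y}y_k\le s_k\le\max_{y\in Y}y_k\quad\text{for all }k\in K.\tag{3.1}$$

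*Proof.* Only sufficiency needs proof. For $|K|\le1$ it is immediate from (R1).

Let $K=\{1,2,3\}$. Choose $y\in Y$ whose state $t$ minimizes $\|t-s\|_1$, and suppose that $t\ne s$. Both vectors have sum zero, so we may assume $t_1<s_1$ and $t_2>s_2$. For a contradiction, it suffices to find a point of $Y$ with state $t+e_1-e_2$.

Some point of $Y$ has first coordinate greater than $t_1$. By (R1), there is therefore a $z$ with $y+z\in Y$ and $z_K\in\{e_1-e_2,\ e_1-e_3\}$. Similarly, there is a $z'$ with $y+z'\in Y$ and $z'_K\in\{e_1-e_2,\ e_3-e_2\}$.

We are done unless $z_K=e_1-e_3$ and $z'_K=e_3-e_2$. In that case $z'-z$ has state $(-1,-1,2)$, so it has a conformal summand $z''$ with state $e_3-e_2$. Then $y+z+z''$ lies in $Y$ and has state $t+e_1-e_2$. □

### 3.3. Combining Test Sets

LEMMA 9. *In case (ii) of Lemma 6, the values on each cell of $L$ are determined, on $L_1\boxtimes L_2$, by the values on a single cell of $L_1$ or of $L_2$.*

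*Proof.* A cell contained in $E_i$ is a cell of $L_i$. By symmetry, it remains to consider a triangle $\{a,b,c\}$ with $a,b\in E_1$ and $c\in E_2$.

A vector of $L_2$ that vanishes on $K$ extends by zero to $E_1$. By the triangle relation, it also vanishes at $c$. So $y_c$ is a nonzero linear function of $y_K$.

A regular matroid has no four-point line. Hence $y_c$ is a nonzero multiple of $y_k$ for some $k\in K$, and $\{a,b,k\}$ is the required cell of $L_1$. □

For a node $\nu$ and a small box $\mathcal B$, let $Y(\nu,\mathcal B)$ be the set of integer points of $\widehat L_\nu$ in $\mathcal B$. On this set, *local* refers to the cells of $L_\nu$.

PROPOSITION 10. *A local test set for $Y(\nu,\mathcal B)$ can be found in randomized polynomial time.*

*Proof.* Emptiness is decided by linear programming, so assume that $Y=Y(\nu,\mathcal B)$ is nonempty. At a leaf, use Proposition 3, Proposition 4, or enumeration.

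At an internal node, number the children so that the second has no more leaves below it than the first. Let $K$ be their interface.

*Construction.* For each state $s$, let $Y_2^s$ be the set of integer points of $\widehat L_2$ that satisfy the bounds of $\mathcal B$ and have state $s$. Let $S=\{s:Y_2^s\ne\emptyset\}$, so that $|S|\le(2d+1)^2$. Recursively find a local test set $X_2^s$ of $Y_2^s$ for each $s\in S$.

Let $Y_1$ be the set of integer points of $\widehat L_1$ that satisfy the bounds of $\mathcal B$ and have their state in $S$. By Lemma 8, the last condition only tightens the bounds on $K$. So a single recursive call gives a local test set $X_1$ of $Y_1$.

Writing $s(y_1)$ for the state of $y_1$, we have

$$Y=\{(y_1,y_2):y_1\in Y_1,\ y_2\in Y_2^{s(y_1)}\}.$$

We claim that

$$X:=\{(y_1,y_2):y_1\in X_1,\ y_2\in X_2^{s(y_1)}\}$$

is a local test set of $Y$.

*Correctness.* Let $q$ be $d$-local and zero on $X$. By Lemma 9, each term of $q$ depends on at most $d$ cells, each belonging to $L_1$ or to $L_2$.

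Choose any $\sigma(s)\in X_2^s$ for every $s\in S$, and put

$$q_\sigma(y_1):=q\big(y_1,\sigma(s(y_1))\big).$$

In each term, the cells of $L_2$, if there are any, are replaced by the single cell $K$ of $L_1$, or by nothing if $K=\emptyset$. Hence $q_\sigma$ is $d$-local. This holds however nonlinear the selection $\sigma$ may be.

Since $q_\sigma$ vanishes on $X_1$, it vanishes on $Y_1$. As $\sigma$ was arbitrary,

$$q(y_1,y_2)=0\qquad\text{for all }y_1\in Y_1,\ y_2\in X_2^{s(y_1)}.$$

Now fix $y_1\in Y_1$. The function $q(y_1,\cdot)$ is $d$-local and vanishes on $X_2^{s(y_1)}$, so it vanishes on $Y_2^{s(y_1)}$. This proves the claim. We prune $X$ and return it.

*Running time.* Suppose that the tree has $h$ leaves. A path from the root enters a second child at most $\log_2h$ times. Each node is therefore called at most $(2d+1)^{2\log_2h}$ times, which is polynomial for fixed $d$. Pruning keeps all lists of polynomial size. Finally, we divide the error allowance $\delta$ among the calls to Proposition 3. □

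*Proof of Theorem 1(a).* Find $x^0\in F$ by linear programming, or return the empty set if there is none. The space $L=\{(\xi,A\xi):\xi\in\mathbb R^n\}$ is regular. Through $x=x^0+\xi$, the set $F$ corresponds to the integer points of $L$ with $A\xi\le b-Ax^0$. These bounds define a box containing $0$.

Build the decomposition tree of $L$, and let $\widehat L$ be the enlarged space at its root. Let $Y$ be the set of integer points of $\widehat L$ that satisfy these bounds, with the added coordinates unrestricted. By (R2), $Y$ maps onto $F$.

Apply Proposition 10 to $Y'=\{y\in Y:\|y\|_\infty\le d\}$, and return the image of its output in $F$.

Suppose that a polynomial $q$ of degree at most $d$ vanishes on this image. Each term of $q(x^0+\xi)$ involves at most $d$ coordinates, so this function is $d$-local. It therefore vanishes on $Y'$. By Lemma 7 it vanishes on $Y$, and so $q$ vanishes on $F$. □

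## 4. Applications

### 4.1. The Best Semidefinite Relaxation from Equations

For $q$ of degree at most $2k$, define

$$B_k(q):=\inf\Big\{\beta:\ \beta-q=\sum_jp_j^2\text{ on }F\text{ for some }p_j\text{ with }\deg p_j\le k\Big\}.$$

A quadratic is nonnegative on $\mathbb R^n$ exactly when it is a sum of squares of affine functions. Hence $B_1(q)=B^*$.

THEOREM 11. *Fix $k\ge1$. Let $F\subseteq\{0,1\}^n$ be nonempty and given as in Theorem 1, and let $q$ be a rational polynomial of degree at most $2k$. Then the infimum $B_k(q)$ is attained. In randomized polynomial time, one can construct a strictly feasible semidefinite program with value $B_k(q)$. Its value can be computed within $\varepsilon$ in time polynomial also in $\log(1/\varepsilon)$.*

*Proof.* From a degree-$2k$ test set, select $x^1,\dots,x^r$ such that the vectors $\varphi_{2k}(x^j)$ form a basis of the span of $\varphi_{2k}(F)$. A real identity of degree at most $2k$ holds on $F$ exactly when it holds at these points.

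Let $v(x)$ list a maximal set of monomials of degree at most $k$ that are linearly independent on these points. Then

$$B_k(q)=\inf\{\beta:\ \beta-q(x^j)=v(x^j)^tWv(x^j)\text{ for all }j,\ W\succeq0\}.$$

The dual program is

$$\begin{array}{ll}\max&\sum_j\lambda_jq(x^j)\\ \text{subject to}&\sum_j\lambda_j=1,\\&\sum_j\lambda_j\,v(x^j)v(x^j)^t\succeq0,\qquad\lambda\in\mathbb R^r.\end{array}\tag{4.1}$$

The point $\lambda_j=1/r$ is strictly feasible. Indeed, $\sum_jv(x^j)v(x^j)^t$ is a positive definite integer matrix with entries at most $r$. Its determinant is at least one, so its least eigenvalue is at least $2^{-\mathrm{poly}(n)}$.

For feasible $\lambda$, the functional $\ell(p)=\sum_j\lambda_jp(x^j)$ is nonnegative on squares of polynomials of degree at most $k$. For monomials $g,g'$ of degree at most $k$, Cauchy–Schwarz gives $\ell(g)^2\le\ell(g^2)=\ell(g)$, and then $|\ell(gg')|\le1$. Thus $\sum_j\lambda_j\varphi_{2k}(x^j)$ has entries in $[-1,1]$. Cramer's rule now gives $\|\lambda\|\le2^{\mathrm{poly}(n)}$.

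Strict feasibility and boundedness give strong duality and attainment of the infimum. They also give explicit inner and outer balls in the hyperplane $\sum_j\lambda_j=1$, with radii of polynomial bit length. The ellipsoid method [6] therefore applies. □

### 4.2. Linearization

COROLLARY 12. *Fix $d$, and let $F$ be given as in Theorem 1. In randomized polynomial time, one can compute a basis of $I_d(F)$. Given $q$ of degree at most $d$ over $\mathbb Q$, $\mathbb Z$ or $\mathbb Z/m\mathbb Z$, one can also decide whether $q$ agrees on $F$ with an affine function over the same ring, and find such a function.*

*Proof.* Impose the required identity at the points of a test set, and solve the resulting linear system for the unknown coefficients. □

This covers QAP with forbidden assignments, quadratic cycle covers, quadratic integer flows, and quadratic perfect matching in arbitrary graphs.

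### 4.3. Pfaffian Orientations

An orientation of a graph is *Pfaffian* if all perfect matchings contribute the same sign to the Pfaffian of its skew adjacency matrix. The absolute value of that Pfaffian then counts the perfect matchings.

THEOREM 13. *In randomized polynomial time, one can decide whether a graph has a Pfaffian orientation, and find one if it exists.*

*Proof.* Number the vertices. The sign of a matching with incidence vector $x$ in the Pfaffian expansion is $(-1)^{\operatorname{cr}(x)}$, where

$$\operatorname{cr}(x)=\sum_{i<k<j<l}x_{ij}x_{kl}.$$

Encode an orientation by setting $c_e=1$ if $e$ points towards its smaller end, and $c_e=0$ otherwise. The orientation is Pfaffian exactly when, for some $c_0$,

$$\operatorname{cr}(x)\equiv c_0+\sum_ec_ex_e\pmod2\qquad\text{for all }x\in F.$$

This is the linearization problem for a quadratic over $\mathbb Z/2\mathbb Z$. Apply Corollary 12. □

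### 4.4. Congruences and Bounded Subdeterminants

THEOREM 14. *Fix a prime $p$, powers $m_1,\dots,m_s$ of $p$, and a degree $d$. Let $F$ be given as in Theorem 1, and let $q_1,\dots,q_s$ be integer polynomials of degree at most $d$. In randomized polynomial time, one can find $x\in F$ with $q_i(x)\equiv0\pmod{m_i}$ for all $i$, or decide that there is none.*

*Proof.* We use a classical property of binomial coefficients; a related device appears in [18]. Let $m$ be a power of $p$. Since $(1+\tau)^m\equiv1+\tau^m\pmod p$, the function $u\mapsto\binom u{m-1}\bmod p$ has period $m$ on $\mathbb Z$. For $0\le u<m$, it is nonzero only at $u=m-1$. Consequently,

$$h(x):=\prod_{i=1}^s\binom{q_i(x)-1}{m_i-1}$$

is nonzero modulo $p$ exactly when all the congruences hold.

The polynomial $h$ is integer-valued, of degree at most $D=d\sum_i(m_i-1)$. So $h\bmod p$ is a polynomial of degree at most $D$ over $\mathbb Z/p\mathbb Z$. If a solution exists, then every degree-$D$ test set contains one. □

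An integer matrix with $n$ columns is *strictly $\Delta$-modular* if it has rank $n$ and all its $n\times n$ minors lie in $\{0,\pm\Delta\}$.

COROLLARY 15. *Fix a prime power $\Delta$. For strictly $\Delta$-modular $A$ and integer $b$, one can find an integer solution of $Ax\le b$, or decide that there is none, in randomized polynomial time.*

*Proof.* We use the standard reduction; see [16]. Choose a nonsingular $n\times n$ submatrix $B$ of $A$. The matrix $T=AB^{-1}$ contains the identity, and its maximal minors lie in $\{0,\pm1\}$. Hence $T$ is totally unimodular.

With $y=Bx$, we seek $y\in\mathbb Z^n$ such that $Ty\le b$ and $y\in B\mathbb Z^n$. By the Smith normal form, the last condition is a system of at most $\log_2\Delta$ linear congruences whose moduli divide $\Delta$. Apply Theorem 14. □

## 5. Concluding Remarks

For totally unimodular constraints and for perfect matchings, the redundant equations in the recipe of [19] can be computed rather than guessed. The same computation, carried out modulo a prime, recognizes Pfaffian graphs and handles congruences with prime-power moduli.

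The results have three limitations.

1. The algorithms are Monte Carlo. Every point returned is feasible, but an asserted identity, bound, Pfaffian orientation or infeasibility may be wrong with probability at most $\delta$. Derandomizing Section 2.1 would make all of them deterministic.
2. Theorem 11 computes the best bound obtainable from equations. It gives no guarantee on the distance of this bound from $\mu^*$.
3. Theorem 14 and Corollary 15 decide feasibility for powers of a single prime. They do not cover optimization, or moduli with several prime factors.
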